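# Order-Optimal Sensing Matrices for Worst-Case ℓ_q Noise and Partial Support Information under Mild Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how small the noise term of weighted ℓ_p minimization with an ℓ_q fidelity constraint can be made by designing the $M\times N$ sensing matrix, whose rows have norm at most $\sqrt N$. The signal is $K$-sparse, with at most $s$ nonzero entries outside a support estimate of size $K$. The noise is arbitrary, with ℓ_q norm at most $\eta$. Put $n=K+s\ln(eN/s)$ and $r=K+s\ln(eN/s)/\ln(eM/n)$. For fixed $2<q\le\infty$, a typical support estimate, and $Cn\ln\ln(16K)\le M\le N$, we prove that the optimal worst-case error has order $\eta\,r^{1/2-1/q}/\sqrt M$. The lower bound covers all matrices and decoders. The upper bound is attained by weighted ℓ_p minimization, for every $0<p\le1$ and small enough weight, with a sparse multiscale matrix. It improves the known order $\eta M^{-1/q}$ by the factor $(M/r)^{1/2-1/q}$. For finite $q$ and large $K$, no matrix with the extended restricted isometry property and bounded distortion improves on that known order.

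**Index Terms—** Bounded noise, compressed sensing, minimax lower bounds, sparse matrices, weighted ℓ_p minimization.

## I. INTRODUCTION

Compressed sensing estimates a $K$-sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x+\nu\in\mathbb R^M$. If $\Phi$ has the restricted isometry property (RIP), the error of ℓ_1 minimization is proportional to the ℓ_2 noise level [2]. We scale $\Phi$ like a matrix of signs, so that its rows have norm at most $\sqrt N$. For white Gaussian noise, Candès and Davenport [3] showed that no design of this energy is substantially better than a Gaussian matrix.

A support estimate $T$ can be exploited by penalizing its coordinates less [4], [5]. If $T$ is fixed and has $s$ errors, order $K+s\ln(eN/s)$ Gaussian measurements suffice for noiseless recovery [6].

To treat non-Gaussian noise, Jacques, Hammond and Fadili [7] introduced an ℓ_q fidelity constraint. Abou Saleh, Alajaji and Chan [1] combined it with weights and a nonconvex penalty in the program

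$$\min_z\ \|z\|_{p,w}\quad\text{subject to}\quad\|\Phi z-y\|_q\le\eta. \tag{1}$$

Here $\|z\|_{p,w}^p=\sum_l w_l^p|z_l|^p$, with $w_l=w$ on $T$ and $w_l=1$ elsewhere. They assume the extended property RIP$_{q,2}$, under which $\|\Phi u\|_q\approx\mu\|u\|_2$ for sparse $u$, and obtain a noise term of order $\eta/\mu$. For Gaussian matrices and fixed finite $q$, this is $\eta M^{-1/q}$.

Later work reduced the number of measurements but kept this noise term. Dirksen, Lecué and Rauhut [8] obtained it from order $K\ln(eN/K)$ Gaussian rows for all $q\le\infty$, and Liu and Liang [9] treated weighted ℓ_1 minimization. The sparse ℓ_q isometries of [10] need roughly $K^q$ rows.

We determine the optimal order of the noise term for $q>2$, provided that $M$ exceeds the usual measurement count by a factor of order $\ln\ln K$. In contrast with [3], design gains a power of the oversampling ratio.

Several ingredients are borrowed. The lower bound uses Gluskin's Gaussian slab argument [11] and the counting behind Schütt's entropy estimates [12]. The matrix is built from hashing blocks like those of [13], [14]. Charging collisions to the later column comes from [15], and doubly exponential scales appear in [16].

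## II. OPTIMAL SENSING FOR WEIGHTED BASIS PURSUIT DEQUANTIZING

Throughout, $1\le s\le K\le N$ and $|T|=K$. We write

$$n_0=s\ln\frac{eN}s,\qquad n=K+n_0,\qquad \lambda=\frac Mn,\qquad \Lambda=\ln(e\lambda),$$

$$r=K+\frac{n_0}\Lambda,\qquad \beta=\frac12-\frac1q .$$

For $M\ge n$ we have $n/\Lambda\le r\le n$.

*Definition 1:* A matrix $\Phi\in\mathbb R^{M\times N}$ is *normalized* if each row has ℓ_2 norm at most $\sqrt N$. Let $\Sigma(T,s)$ be the set of $K$-sparse vectors with at most $s$ nonzero entries outside $T$. The *noise sensitivity* is

$$E_q(\Phi,T)=\inf_{\mathcal D}\ \sup_{x\in\Sigma(T,s),\ \|\nu\|_q\le1}\|\mathcal D(\Phi x+\nu)-x\|_2,$$

where $\mathcal D$ ranges over all maps $\mathbb R^M\to\mathbb R^N$.

At noise level $\eta$ the optimal error is $\eta E_q(\Phi,T)$, by scaling. In the notation of [1], this model has $\rho=1$ and accuracy $\alpha\ge1-s/K$.

**Theorem 1:** Let $2\le q\le\infty$ and $M\ge n$. Suppose that $\|\Phi\|_F^2\le MN$, as holds for every normalized matrix. Then, for at least half of the sets $T$,

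$$E_q(\Phi,T)\ge\frac{r^\beta}{300\sqrt M}. \tag{2}$$

Some sets must be excluded, since a matrix can spend most of its energy on one particular $T$.

**Theorem 2:** There is an absolute constant $C$ such that, whenever

$$Cn\ln\ln(16K)\le M\le N, \tag{3}$$

there is a random normalized matrix $\Phi$, whose law depends only on $(M,N,K,s)$, with the following property. For each fixed $T$, with probability at least $0.99$, every global minimizer $\hat x$ of (1) satisfies

$$\|x-\hat x\|_2\le\max\left\{\frac C\beta\,\frac{r^\beta}{\sqrt M}\,\eta,\ \ \frac{\|x_{T_0^c}\|_{p,w}}{s^{1/p-1/2}}\right\}. \tag{4}$$

The bound holds simultaneously for:

- all $2<q\le\infty$, $0<p\le1$ and $0\le w\le(s/K)^{1/p-1/2}$;
- all $x\in\mathbb R^N$ and all $\|\nu\|_q\le\eta$;
- all $T_0$ with $|T_0|\le K$ and $|T_0\setminus T|\le s$.

*Remark 1:* By averaging, one fixed matrix satisfies (4) for 99% of the sets $T$. For $x\in\Sigma(T,s)$, taking $T_0=\operatorname{supp}x$ removes the second term. Hence, under (3), the two theorems match up to a factor $O(1/\beta)$. The convex choice $p=1$, $w=\sqrt{s/K}$ already attains the optimal order.

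Restricted isometries cannot give this improvement in the following situations.

**Proposition 1:** Let $2<q<\infty$ and let $\Phi$ be normalized. There is $c_q>0$, depending only on $q$, such that:

(a) If $\mu>0$ and $\mu\|u\|_2\le\|\Phi u\|_q\le D\mu\|u\|_2$ for all $K$-sparse $u$, and $K\ge K_0(q,D)$, then $E_q(\Phi,T)\ge c_qD^{-1}M^{-1/q}$ for every $T$.

(b) If $\|\Phi u\|_2^2\le2M\|u\|_2^2$ for all $K$-sparse $u$, $s=K$ and $M\le\min\{K^2,N/(2K)\}$, then $E_q(\Phi,T)\ge c_qM^{-1/q}$.

The proofs are in the Appendix. The matrix of Theorem 2 is built in three steps, with $H$ a large absolute constant.

1) *Blocks.* A block of width $b\le N$ is a $b\times N$ matrix. Give each row $2\lceil N/b\rceil$ slots, and place the columns in distinct slots uniformly at random. Each column has the entry $\pm\sqrt b/2$ in its row, with an independent uniform sign, and zeros elsewhere.

2) *Stacks.* Let $\kappa=2^I$ with $I\ge1$, and put $L_j=(3/2)^j$ and $J=1+\lfloor\log_{3/2}I\rfloor$. An index $i\in\{0,\dots,I-1\}$ has *depth* $\delta_i=I-i$. Its *level* $j=j(i)$ is defined by $L_j\le\delta_i<L_{j+1}$. For each level $j$ that occurs, the stack of size $\kappa$ contains $d_j$ independent blocks of width $b_j$, where

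$$d_j=\Big\lceil\frac{Hr}\kappa2^{7L_j/8}\Big\rceil,\qquad m_j=\frac M8\Big(\frac1{L_j}+\frac1J\Big),\qquad b_j=\Big\lfloor\frac{m_j}{d_j}\Big\rfloor .$$

3) *The matrix.* Take two stacks, whose sizes are the powers of two $\kappa_1\in[10^4s,\,2\cdot10^4s)$ and $\kappa_2\in(K,2K]$. Append zero rows to reach $M$ rows.

Each stack has at most $\sum_jm_j\le M/2$ rows. Each row has squared norm at most $2\lceil N/b\rceil b/4\le N$, so $\Phi$ is normalized.

*Remark 2:* For $q>2$, concentrating a given energy on fewer coordinates increases the ℓ_q norm. A vector with $2^i$ nonzero entries meets only $O(r)$ rows of level $j(i)$. The degree $d_j$ is nevertheless large enough to stop the rest of the error vector from cancelling those measurements. One degree serves a whole range of $i$, which leaves only $O(\ln\ln(16K))$ levels.

## III. CONSEQUENCES

Consider first entrywise bounded noise without support information, so that $q=\infty$ and $s=K$. Under (3), the optimal error over all normalized matrices and all decoders has order

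$$\eta\sqrt{\frac{K\ln(eN/K)}{M\ln(eM/n)}} .$$

The corresponding guarantee in [8] has order $\eta$ for every $M$. For example, if $M=K^2$ and $N=K^3$, the optimal error has order $\eta/\sqrt K$. With the same dimensions and $q=4$, the value used in most experiments of [1], it has order $\eta K^{-3/4}$. The matrices of Proposition 1(a) with bounded $D$ cannot go below order $\eta K^{-1/2}$.

The formula for $r$ also measures the value of support information. Each coordinate of $T$ contributes one unit, and each missed coordinate contributes $\ln(eN/s)/\Lambda$ units. Once $s\ln(eN/s)\le K\Lambda$, greater accuracy changes the optimal noise term by only a constant factor.

These results concern worst-case noise, as does the theorem of [1]. They do not limit what is possible under a particular noise distribution. We leave open whether the factor $\ln\ln(16K)$ in (3) is necessary.

## APPENDIX

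If $x,x'\in\Sigma(T,s)$ and $h=x-x'\ne0$, then

$$E_q(\Phi,T)\ge\|h\|_2/\|\Phi h\|_q. \tag{5}$$

Indeed, scale the pair so that $\|\Phi h\|_q=2$. Both signals are then consistent with $y=\Phi(x+x')/2$. If $\Phi h=0$, the sensitivity is infinite.

### A. Proof of Theorem 1

Put $A=\Phi/\sqrt M$, so that $\|A\|_F^2\le N$. We use $\|z\|_q\le\|z\|_2^{2/q}\|z\|_\infty^{1-2/q}$.

*Case 1: $n_0<200K\Lambda$.* Here $K\ge r/201$. By Markov's inequality, at least half of the sets $T$ satisfy $\|A_T\|_F^2\le2K$. Fix one, and let $g$ be a standard Gaussian vector supported on it. Then $\Pr(\|Ag\|_2\le2\sqrt K)\ge1/2$.

The Khatri–Šidák inequality [17] states that the Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. A standard normal variable $\gamma$ satisfies

$$\Pr(|\gamma|\le t)\ge1-e^{-t^2/2}\ge(1+2/t^2)^{-1}\ge e^{-2/t^2}.$$

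Applying these facts row by row gives

$$\Pr\big(\|Ag\|_2\le2\sqrt K,\ \|Ag\|_\infty\le2\big)\ge\tfrac12e^{-\|A_T\|_F^2/2}\ge\tfrac12e^{-K}.$$

Chernoff's bound gives $\Pr(\|g\|_2\le\sqrt K/10)\le(\sqrt e/10)^K<\frac12e^{-K}$. So some $h$ supported on $T$ has $\|h\|_2\ge\sqrt K/10$ and $\|Ah\|_q\le2K^{1/q}$. Now (5) gives (2), since $20\sqrt{201}<300$.

*Case 2: $n_0\ge200K\Lambda$.* Take $s$ disjoint groups of $N'=\lfloor N/s\rfloor$ coordinates. Consider the $(2N')^s$ vectors with exactly one entry $\pm1$ in each group and zeros elsewhere. They belong to $\Sigma(T,s)$ for every $T$. The average of $\|Ax\|_2^2$ over them is at most $N/N'\le2s$. Keep those with $\|Ax\|_2^2\le4s$, which is at least half of them.

Let $R=\lfloor n_0/(100\Lambda)\rfloor$, so that $R\ge n_0/(200\Lambda)\ge r/201$. Put $\Delta=2\sqrt{s/R}$. Label each kept vector by $Ax/\Delta$, rounded coordinatewise toward zero. A label is an integer vector whose squared ℓ_2 norm, and hence whose ℓ_1 norm, is at most $R$. Since $R\le M\le400\lambda\Lambda R$, the number of labels is at most

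$$\binom{2M+R}R\le(3eM/R)^R\le e^{10\Lambda R}\le e^{n_0/10}.$$

At most $2^s(2N')^{s/2}$ vectors agree with a given one in $s/2$ or more groups. Since $n_0\ge200s$,

$$\frac{(2N')^s}{2^s(2N')^{s/2}}\ge\Big(\frac N{4s}\Big)^{s/2}\ge e^{0.49n_0}>2e^{n_0/10}.$$

Thus two kept vectors share a label and differ in more than $s/2$ groups. Their difference satisfies $\|h\|_2\ge\sqrt s$, $\|Ah\|_2\le4\sqrt s$ and $\|Ah\|_\infty\le2\Delta$. Hence $\|Ah\|_q\le4R^{-\beta}\|h\|_2$, and (5) gives (2). ∎

### B. Proof of Theorem 2

Let $W=2\cdot10^4$. The letter $c$ denotes absolute constants that may change from line to line. We choose a small $\varepsilon>0$ and a large integer $t_0$, then a large $P$, then $H=\max\{W,28P\}$, and finally $C$. All are absolute. The symbol $c(t_0)$ denotes a constant depending only on $t_0$.

Associate with the first stack the set $\Omega=\{1,\dots,N\}$. Associate with the second a fixed set $\Omega\supset T$ of size $\kappa_2$. In both cases,

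$$\kappa\le|\Omega|,\qquad\kappa\le Wr,\qquad\kappa\ln(e|\Omega|/\kappa)\le Wn,\qquad J\le c\ln\ln(16K). \tag{6}$$

Steps 1 and 2 apply to either stack.

**Step 1: Dual vectors.** For $j=j(i)$ we have $2\delta_i/3<L_j\le\delta_i$. Since $Hr/\kappa\ge1$, it follows that

$$Hr\,2^{-5\delta_i/12}\le2^id_j\le2Hr\,2^{-\delta_i/8}. \tag{7}$$

Also $m_j\ge M/(8\min\{L_j,J\})$, so $2^id_j/m_j\le16H\delta_i2^{-\delta_i/8}/\lambda$. For large $C$ this is at most one. Therefore $1\le b_j\le N$, and

$$b_jd_j\ge\frac M{16\min\{L_j,J\}},\qquad\frac{2^i}{b_j}\le\frac{cH}\lambda2^{-\delta_i/16}. \tag{8}$$

A *chain* consists of disjoint sets $S_0,\dots,S_{I-1}\subset\Omega$ with $|S_i|=2^i$, together with unit vectors $u_i$ whose entries are $\pm2^{-i/2}$ on $S_i$. Order its columns first by $i$ and then by index. In a block of level $j$, a row is *owned* by the first column of $\bigcup_{j(i)=j}S_i$ placed in it, if there is one.

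Define $v_i\in\mathbb R^M$ as follows. On a row $\rho$ owned by $l\in S_i$, put

$$v_i(\rho)=\frac{u_i(l)}{d_{j(i)}\Phi_{\rho l}},$$

and put $v_i(\rho)=0$ on all other rows. Let $f_i=\Phi^{\mathsf T}v_i-u_i$. These vectors depend on the chain only through $u_0,\dots,u_i$. Each column has one nonzero entry per block, so

$$\|\Phi^{\mathsf T}v_i\|_\infty\le2^{-i/2},\qquad\|f_i\|_\infty\le2\cdot2^{-i/2}. \tag{9}$$

The vector $v_i$ has at most $2^id_j$ nonzero entries, and $\|v_i\|_2^2\le4/(b_jd_j)\le64\delta_i/M$. Hölder's inequality and (7) give

$$|\langle v_i,\Phi h\rangle|\le8\sqrt{\delta_i/M}\,(2Hr)^\beta\,2^{-\beta\delta_i/8}\|\Phi h\|_q.$$

Since $\sum_{\delta\ge1}\delta2^{-\beta\delta/4}\le c/\beta^2$, we obtain

$$\Big(\sum_i\langle v_i,\Phi h\rangle^2\Big)^{1/2}\le G(h):=\frac{c\sqrt H}\beta\,\frac{r^\beta}{\sqrt M}\|\Phi h\|_q. \tag{10}$$

**Step 2: Uniform control of the residuals.** For a chain, put $Fz=(\langle f_i,z\rangle)_{0\le i<I}$. Let

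$$\mathcal B=\{z:\operatorname{supp}z\subset T,\ \|z\|_2\le1,\ \|z\|_\infty\le\kappa^{-1/2}\}.$$

**Lemma 1:** With probability at least $0.995$, every chain satisfies:

(a) $\|Fz\|_2\le0.01\|z\|_2$ for all $\kappa$-sparse $z$ supported on $\Omega$;

(b) $\|Fz\|_2\le0.01$ for all $z\in\mathcal B$.

*Proof:* For $0\le k\le I$, let $Z_k$ consist of the vectors supported on $\Omega$ with exactly $2^k$ nonzero entries, each equal to $\pm2^{-k/2}$. By the volume bound, there is $\mathcal N\subset\mathcal B$ with $|\mathcal N|\le5^K$ and $\mathcal B\subset\mathcal N+\frac12\mathcal B$. Add $\mathcal N$ to $Z_I$. Every $z\in Z_k$ has $\|z\|_2\le1$ and $\|z\|_\infty\le2^{-k/2}$.

Write $\tau=I-k$ and $i_*=\min\{I-1,k+t_0\}$. We claim that, with probability at least $0.995$,

$$\Big(\sum_{i\le i_*}\langle f_i,z\rangle^2\Big)^{1/2}\le2\varepsilon\,2^{-\tau/16} \tag{11}$$

for all chains, all $k$ and all $z\in Z_k$.

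Fix $k$, $z$, the vectors $u_0,\dots,u_{i_*}$, and a unit vector $a\in\mathbb R^{i_*+1}$. The sets $S_i$ with $i>i_*$ play no role and are ignored. Put

$$X=\sum_{i\le i_*}a_i\langle f_i,z\rangle,\qquad U_j=\sum_{i\le i_*,\ j(i)=j}a_iu_i,$$

so that $\sum_j\|U_j\|_2^2=1$.

Expose the blocks one at a time. In a block of level $j$, first expose the chain columns of that level in order, and then all other columns. At least half of the slots are always free. Thus, given the past, the next column lands in any specified row with probability at most $2/b_j$.

Let $\zeta_l$ be the sign of column $l$ in the current block. If $l$ lands in a row already owned by $l'$, set

$$Y=\frac{z_l}{d_j}\big(\zeta_l\zeta_{l'}U_j(l')-U_j(l)\big).$$

Otherwise set $Y=0$. By the definition of $v_i$, the variable $X$ is the sum of these increments over all blocks and columns. We bound their conditional moments.

*Means.* The term containing $\zeta_l$ has mean zero. A column of $S_i$ has fewer than $2^{i+1}$ predecessors in a block of its level, so it collides with probability at most $2^{i+2}/b_j$. Also $|a_i|\sum_l|z_lu_i(l)|\le1$, and $\delta_i\ge\tau-t_0$ for $i\le i_*$. By (8), the absolute conditional means have deterministic bounds whose sum is at most

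$$\sum_{i\le i_*}\frac{2^{i+2}}{b_{j(i)}}\le\frac{c(t_0)H}\lambda2^{-\tau/16}. \tag{12}$$

*Second moments.* For $l\in S_i$ with $j(i)=j$, we have $2^{i+1}U_j(l)^2=2a_i^2\le2\|U_j\|_2^2$. For all other $l$ we have $U_j(l)=0$. Summing over the current owners $l'$ gives

$$\mathbb E[Y^2\mid\text{past}]\le\frac{2z_l^2}{b_jd_j^2}\sum_{l'}\big(U_j(l')^2+U_j(l)^2\big)\le\frac{6z_l^2\|U_j\|_2^2}{b_jd_j^2}.$$

By (8), the sum of these bounds over level $j$ is at most

$$96\min\{L_j,J\}\,\|U_j\|_2^2/M. \tag{13}$$

*Sizes.* By (7), $2^{-i/2}/d_j\le\sqrt\kappa\,2^{-\delta_i/12}/(Hr)$. So at level $j$,

$$|Y|\le\frac{2\cdot2^{\tau/2}\,2^{-L_j/12}}{Hr}.$$

Take $\theta=Pn2^{-\tau/2}$. Using $n/r\le\Lambda$, $L_j2^{-L_j/12}\le7$ and $H\ge28P$, we get $\theta|Y|\le\Lambda/(2L_j)$. Considering separately $L_j\le\Lambda$ and $L_j>\Lambda$ gives

$$\min\{L_j,J\}\,e^{\Lambda/(2L_j)}\le\Gamma:=\max\{\Lambda\sqrt{e\lambda},\,2J\}. \tag{14}$$

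Apply $e^t\le1+t+t^2e^{|t|}/2$ to each increment in turn. By (12)–(14),

$$\ln\mathbb Ee^{\theta X}\le\theta\,2^{-\tau/16}\,\frac{c(t_0)H+48P\Gamma}\lambda.$$

By (3) and (6), the last fraction is at most $\varepsilon/2$ once $C$ is large. Hence

$$\Pr\big(X>\varepsilon2^{-\tau/16}\big)\le\exp\big(-\tfrac12P\varepsilon n2^{-9\tau/16}\big). \tag{15}$$

We now count the choices. By (6), for an integer $0\le t\le I$, the number of signed subsets of $\Omega$ of size $\kappa2^{-t}$ is at most

$$\exp\big(Wn(t+2)2^{-t}\big).$$

The vectors $u_i$ correspond to distinct values $t\ge\max\{1,\tau-t_0\}$, and $z$ corresponds to $t=\tau$. The set $\mathcal N$ adds at most $5^K$ choices of $z$, and only when $\tau=0$. Let $a$ range over a $1/2$-net of the sphere with at most $5^{i_*+1}$ points, and note that $i_*+1\le2^{i_*}\le2^{t_0-\tau}Wn$. Altogether there are at most $\exp(c(t_0)n2^{-9\tau/16})$ choices.

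Since $n\ge2^\tau/W$, we can choose $P$ so that the union bound in (15), summed over $\tau$, is at most

$$\sum_{\tau\ge0}\exp\big(-10\cdot2^{7\tau/16}\big)<0.005.$$

Passing from the net to the sphere costs a factor of two. This proves (11).

For (b), take $k=I$ in (11). This gives $\|Fz\|_2\le2\varepsilon$ on $\mathcal N$, and therefore $\|Fz\|_2\le4\varepsilon$ on $\mathcal B$.

For (a), let $z_1^*\ge z_2^*\ge\cdots$ be the magnitudes of the entries of $z$. For $0\le k\le I$, let $z^{(k)}$ retain the entries whose ranks lie in $[2^k,2^{k+1})$, and put $\omega_k=2^{k/2}z^*_{2^k}$. Then $z^{(k)}\in\omega_k\operatorname{conv}Z_k$ and $\sum_k\omega_k^2\le2\|z\|_2^2$.

The coordinates $i\le k+t_0$ of $Fz^{(k)}$ are controlled by (11). For $i>k+t_0$, (9) gives $|\langle f_i,z^{(k)}\rangle|\le2\omega_k2^{-(i-k)/2}$. The triangle inequality and Young's convolution inequality now yield

$$\|Fz\|_2\le2\varepsilon\sum_k\omega_k2^{-(I-k)/16}+2\|\omega\|_2\sum_{t>t_0}2^{-t/2}\le c\,(\varepsilon+2^{-t_0/2})\|z\|_2.$$

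A small $\varepsilon$ and a large $t_0$ give both assertions. ∎

**Step 3: A lower bound on a cone.** Assume that Lemma 1 holds for both stacks. This event has probability at least $0.99$ and does not depend on $p$, $q$ or $w$. We show that

$$\|h_{T^c}\|_1\le5\sqrt s\,\|h\|_2\quad\Longrightarrow\quad\|h\|_2\le10\,G(h). \tag{16}$$

The *chain of a vector* $z$ supported on $\Omega$ takes $S_i$ to be the positions whose ranks lie in $[2^i,2^{i+1})$, and gives $u_i$ the signs of $z$. Ties and zero entries are resolved arbitrarily. It satisfies

$$\|z_{S_0}\|_2^2=\langle u_0,z\rangle^2,\qquad\|z_{S_{i+1}}\|_2^2\le2\langle u_i,z\rangle^2. \tag{17}$$

Normalize $\|h\|_2=1$ and write $G=G(h)$. In the first stack, use the chain of $h$. The union $S$ of its sets holds the $\kappa_1-1$ largest entries of $h$. All other entries have magnitude at most $\kappa_1^{-1/2}$. Split

$$h=h_S+h_{T\setminus S}+h_{T^c\setminus S}.$$

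Lemma 1(a) applies to the first part and Lemma 1(b) to the second. The third has ℓ_∞ norm at most $\kappa_1^{-1/2}$ and ℓ_1 norm at most $5\sqrt s\le\sqrt{\kappa_1}$. It is therefore a convex combination of $\kappa_1$-sparse unit vectors, to which Lemma 1(a) applies. Thus $\|Fh\|_2\le0.03$.

Since $\langle u_i,h\rangle=\langle v_i,\Phi h\rangle-\langle f_i,h\rangle$, (10) and (17) give

$$\|h_S\|_2\le\sqrt3\,(G+0.03). \tag{18}$$

We also have $\|h_{T^c\setminus S}\|_2^2\le5\sqrt{s/\kappa_1}\le0.05$.

In the second stack, use the chain of $h_T$. It covers the support of $h_T$, because $\kappa_2-1\ge K$. Let $i_0=\log_2\kappa_1-1$. The sets with $i\le i_0$ contain at most $\kappa_1-1$ coordinates, so $h_T$ has norm at most $\|h_S\|_2$ on their union. For $i\ge i_0$, write

$$\langle u_i,h_T\rangle=\langle v_i,\Phi h\rangle-\langle f_i,h_T\rangle-\langle\Phi^{\mathsf T}v_i,h_{T^c}\rangle.$$

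The first two sequences on the right have ℓ_2 norms at most $G$ and $0.01$. By (9), the squared norm of the third is at most $25s\sum_{i\ge i_0}2^{-i}=100s/\kappa_1\le0.01$. So (17) gives

$$\|h_T\|_2\le\|h_S\|_2+\sqrt2\,(G+0.11). \tag{19}$$

This remains true if the second stack has no index $i\ge i_0$. Combining (18) and (19),

$$1\le\|h_T\|_2+\|h_S\|_2+\sqrt{0.05}\le5G+\tfrac12,$$

which proves (16).

**Step 4: The decoder.** Put $h=\hat x-x$ and $\sigma=\|x_{T_0^c}\|_{p,w}$. Since $x$ is feasible, $\|\Phi h\|_q\le2\eta$ and $\|\hat x\|_{p,w}\le\|x\|_{p,w}$. As in [1], [5], the triangle inequality for $|\cdot|^p$ gives

$$\|h_{T_0^c}\|_{p,w}^p\le\|h_{T_0}\|_{p,w}^p+2\sigma^p.$$

Using Hölder's inequality and $w^pK^{1-p/2}\le s^{1-p/2}$, we deduce that

$$\|h_{T^c}\|_p^p\le2\|h_{T_0\setminus T}\|_p^p+w^p\|h_{T_0\cap T}\|_p^p+2\sigma^p\le3s^{1-p/2}\|h\|_2^p+2\sigma^p.$$

If $\|h\|_2\le\sigma s^{1/2-1/p}$, then (4) holds. Otherwise $\|h_{T^c}\|_p^p\le5s^{1-p/2}\|h\|_2^p$, and interpolation gives

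$$\|h_{T^c}\|_1\le\|h_{T^c}\|_p^{p/(2-p)}\|h\|_2^{(2-2p)/(2-p)}\le5\sqrt s\,\|h\|_2.$$

Now (16) and (10) give (4). ∎

### C. Proof of Proposition 1

Rosenthal's inequality [18] states that independent centered variables satisfy

$$\mathbb E\Big|\sum_tX_t\Big|^q\le B_q\Big[\Big(\sum_t\mathbb EX_t^2\Big)^{q/2}+\sum_t\mathbb E|X_t|^q\Big],$$

where $B_q$ depends only on $q$. Let $u$ be a sum of $K$ independent, uniformly chosen signed coordinate vectors. It is $K$-sparse, and $\mathbb E\|u\|_2^q\ge K^{q/2}$ by Jensen's inequality.

(a) Every column of $\Phi$ has ℓ_q norm at most $D\mu$. Applying Rosenthal's inequality to each row and summing gives

$$\mu^qK^{q/2}\le\mathbb E\|\Phi u\|_q^q\le B_q\big[MK^{q/2}+K(D\mu)^q\big].$$

If $K^{q/2-1}\ge2B_qD^q$, then $\mu^q\le2B_qM$. Apply (5) to a coordinate vector.

(b) By hypothesis, each row has fewer than $K$ entries of magnitude above $\sqrt{2M/K}$. So at least $N/2$ columns contain no such entry. Draw the coordinates of $u$ from these columns. Each summand in a row then has $\mathbb EX_t^2\le2$ and $|X_t|\le\sqrt{2K}$. Therefore

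$$\mathbb E\|\Phi u\|_q^q\le2B_qM(2K)^{q/2}\le2^{q/2+1}B_qM\,\mathbb E\|u\|_2^q.$$

Some nonzero realization satisfies $\|\Phi u\|_q^q\le2^{q/2+1}B_qM\|u\|_2^q$, and (5) completes the proof. ∎

## REFERENCES

[1] A. Abou Saleh, F. Alajaji, and W.-Y. Chan, "Compressed sensing with non-Gaussian noise and partial support information," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, 2006.

[3] E. Candès and M. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[4] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] M. Friedlander, H. Mansour, R. Saab, and Ö. Yilmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

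[6] H. Mansour and R. Saab, "Recovery analysis for weighted ℓ_1-minimization using a null space property," arXiv:1412.1565.

[7] L. Jacques, D. Hammond, and J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073.

[9] X. Liu and Y. Liang, "Reconstruction with prior support information and non-Gaussian constraints," arXiv:2410.18116.

[10] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, "Restricted isometry property for general p-norms," arXiv:1407.2178.

[11] E. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[12] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *J. Approx. Theory*, vol. 40, 1984.

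[13] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theoret. Comput. Sci.*, vol. 312, 2004.

[14] D. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, vol. 61, 2014.

[15] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[16] V. Guruswami, J. Lee, and A. Razborov, "Almost Euclidean subspaces of ℓ_1^N via expander codes," *Combinatorica*, vol. 30, 2010.

[17] C. G. Khatri, "On certain inequalities for normal distributions and their applications to simultaneous confidence bounds," *Ann. Math. Statist.*, vol. 38, 1967.

[18] H. Rosenthal, "On the subspaces of L^p (p > 2) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.
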